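# On Optimal Data Verification with Intermediate Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In arms control and auditing, an inspector checks $N$ reported figures by remeasuring $k$ of them with a noisy instrument, while an adversary distributes a given total falsification among the figures. Avenhaus, Battenberg and Falkowski (1991) solved this zero-sum game for $k=1$ and $k=N$. We study the intermediate sample sizes as an adversarial single-class classification problem.

Under explicit conditions on $N$, $k$ and the false alarm rate, we find a saddle point for every total falsification. The adversary needs only two strategies: falsify all figures equally, or falsify one chosen at random. The conditions hold, for example, whenever $N/k$ is an integer greater than two and the false alarm rate is small enough. We also determine exactly when the customary D-test is optimal, on a range that includes every $k$ dividing $N$. Finally, for arbitrary $N$ and $k$, we give the value of the game up to an error that vanishes as $k$ grows.

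## 1. Introduction

In *data verification* an operator reports $N$ quantities, such as the uranium content of $N$ containers. An inspector remeasures $k$ of them and must decide whether the discrepancies are due to measurement error. A dishonest operator wants to conceal a total amount $\Lambda$. He may spread it thinly, hiding in the noise, or concentrate it, hoping to escape the sample. The customary *D-test* raises an alarm when the sum of the discrepancies is large.

Avenhaus, Battenberg and Falkowski (1991) proved that the D-test is optimal for $k=1$ and $k=N$. To our knowledge, the game has not been solved for all $\Lambda$ at any sample size $1<k<N$.

Our game resembles that of El-Yaniv and Nisenson (2010) for single-class classification. Their learner knows a target distribution, has a false alarm budget, and faces an adversary who must keep a given distance from the target. They restrict attention to rejection functions of a suitable shape. By transferring mass between coordinates, they then show that the adversary's best reply lies in a short list *that does not depend on the rejection function*. What remains is a small game that can be solved directly. We show that data verification admits such a list, of length two.

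This gives three results.

1. Under either of two explicit conditions, we obtain a saddle point and the unique optimal test for every $\Lambda$ (Theorem 8).
2. Under a further explicit condition, which holds whenever $k$ divides $N$, the D-test is optimal if and only if $\Lambda$ is at most an explicit threshold (Theorem 11).
3. With no restriction on $k/N$, a closed formula gives the value up to $O(\sqrt{\log(k/\delta)/k})$, where $\delta$ is the false alarm rate (Theorem 12).

We do not obtain exact saddle points for all parameters. Some restriction is necessary, since two strategies do not always suffice (Example 3). The shorter proofs are in the body of the paper and the others are in the appendices.

## 2. Problem Formulation

We take the standard deviation of a discrepancy as the unit of measurement. The adversary selects a vector from
$$\mathcal Q_\Lambda=\Big\{q\in[0,\infty)^N:\ \sum_i q_i=\Lambda\Big\},\qquad \Lambda>0 .$$
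The inspector draws a uniformly random ordered sample $S$ of $k$ distinct items and observes $y=q_S+Z$. Here $Z$ has the standard Gaussian distribution $P$ on $\mathbb R^k$. We write $q(S)=\sum_{i\in S}q_i$, and we assume throughout that $2\le k<N$ and $0<\delta<1/2$.

The inspector selects a *rejection function* $r:\mathbb R^k\to[0,1]$, which gives the probability of an alarm. It is *valid* if $\mathbf E\,r(Z)\le\delta$. Its power at $\mu\in\mathbb R^k$ is $\beta(\mu)=\mathbf E\,r(\mu+Z)$, and its *rejection rate* is $\rho(r,q)=\mathbf E\,\beta(q_S)$. The value of the game is
$$V=\sup_{r\text{ valid}}\ \min_{q\in\mathcal Q_\Lambda}\rho(r,q).$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define
$$\gamma=k/N,\qquad z=\Phi^{-1}(1-\delta),\qquad \theta=\Lambda/\sqrt k,\qquad \bar v=\gamma+(1-\gamma)\delta .$$
The D-test is $r_D(y)=\mathbb I(\sum_i y_i>z\sqrt k)$.

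*Equal falsification* is the vector $(\Lambda/N)\mathbf 1$, and *single falsification* is any of the vectors $\Lambda e_i$. We denote their rejection rates by $\rho_{\rm eq}(r)$ and $\rho_{\rm one}(r)$. Every valid $r$ satisfies
$$\rho_{\rm eq}(r)\le\rho_{\rm eq}(r_D)=\Phi(\gamma\theta-z),\qquad \rho_{\rm one}(r)\le\bar v. \tag{1}$$
The first bound is the Neyman–Pearson lemma. The second holds because a given item is sampled with probability $\gamma$.

For the D-test, the difference $\rho_{\rm one}-\rho_{\rm eq}$ is
$$J(\theta)=\gamma\Phi(\theta-z)+(1-\gamma)\delta-\Phi(\gamma\theta-z).$$
We have $J(0)=0$ and $J(\infty)<0$. The derivative $\gamma[\phi(\theta-z)-\phi(\gamma\theta-z)]$ is positive for $0<\theta<2z/(1+\gamma)$ and negative afterwards. Hence $J$ has a unique positive root $\theta^*$, with $J>0$ before it and $J<0$ after it.

Since $\theta^*>2z/(1+\gamma)$, we have $\theta^*-z\to\infty$ as $\delta\to0$ with $\gamma$ fixed. The equation $J(\theta^*)=0$ then gives
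$$\gamma\theta^*-z\to\Phi^{-1}(\gamma)\qquad(\delta\to0). \tag{2}$$

**Remark 1.** All our upper bounds on $V$ come from adversary strategies that are invariant under permutations of the items. The inspector therefore gains nothing from choosing the $k$ distinct items non-uniformly or sequentially.

## 3. Related Work

The closest work is that of Avenhaus et al. (1991), who solve the cases $k=1$ and $k=N$ and also examine $k=2$, $N=3$. For $k=1$ their adversary switches from equal to single falsification at a critical total. Lemma 7 below is a quantitative form of that result.

The problem is surveyed by Avenhaus and Canty (1996) and by Avenhaus, von Stengel and Zamir (2002). This literature also contains results at intermediate sample sizes for very small and very large $\Lambda$; see Avenhaus and Piehlmeier (1994), which we know only second-hand. We claim no novelty for these two limiting regimes.

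El-Yaniv and Nisenson (2010) show that an adversary constrained by a divergence needs distributions supported on at most two events, and they derive a linear program for the learner. Their payoff is linear in the adversary's vector and their constraint is nonlinear. In our game it is the other way round. We thus prove an analogous result, but cannot apply their theorems.

Our analysis also meets the conjecture of Manickam, Miklós and Singhi. It states that for $N\ge4k$, at least a fraction $k/N$ of the $k$-element sums of a zero-sum vector in $\mathbb R^N$ are nonnegative (Manickam & Singhi, 1988; Pokrovskiy, 2015). Averaging over partitions when $k$ divides $N$ is a standard argument there, and we borrow it, along with the vector in Example 3(b).

The use of convexity and symmetry to order power functions goes back at least to Marshall and Olkin (1974). The quartic bounds of Appendix A follow the fourth moment method (Berger, 1997).

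## 4. An Informal Look: the Price of Hiding One Unit

Suppose that $\gamma$ is small and that the inspector uses the D-test. Falsifying one item by $x\sqrt k$ raises the probability of an alarm by $\gamma(\Phi(x-z)-\delta)$. If these risks were additive, the adversary would pay a price per unit proportional to
$$c(x)=\frac{\Phi(x-z)-\delta}{x}.$$
Because $\Phi$ is convex and then concave, this price first rises and then falls. The cheapest portions are thus the smallest and the largest, which suggests equal or single falsification.

This is only a heuristic. Risks are not additive, as several falsified items may enter the same sample. Moreover, once the adversary uses single falsification, the inspector should abandon the D-test, and this changes all the prices. We need a statement that covers a whole family of tests.

## 5. On the Optimality of Equal and Single Falsification

**Definition 2 (Regularity).** A rejection function is *regular* if it equals $\mathbb I(y\notin A)$ for a closed convex set $A$ such that $P(A)=1-\delta$, $A$ is invariant under permutations of the coordinates, and $A$ is closed under decreasing a coordinate.

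The D-test is regular, as is the test of level $\delta$ on the largest discrepancy. We give two conditions, each sufficient for our main theorem. The first concerns sample sizes that divide $N$.

**Definition 3 (Property A).** The triple $(N,k,\delta)$ has *Property A* if $\delta\le1/4$, $N=mk$ for an integer $m\ge3$, and
$$\theta^*-z\ \ge\ \max\Big\{z+\tfrac17,\ \ \tfrac1k+\sqrt{z^2+2\ln(7k)}\Big\}.$$

**Example 1 (Possession of Property A).** By (2), $\theta^*/z\to m$ as $\delta\to0$. So for every $k$ and every $m\ge3$, Property A holds for all sufficiently small $\delta$.

The root $\theta^*$ increases with $m$, because it solves $c(\theta/m)=c(\theta)$ for the unimodal function $c$ of Section 4. The values in Section 6.3 then show that Property A holds in the following cases:

- for $\delta=0.05$, if $m\ge10$ and $k\le250$, or if $m\ge20$ and $k\le50{,}000$;
- for $\delta=0.01$, if $m\ge4$ and $k\le100$, or if $m\ge5$ and $k\le8{,}000$.

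The second condition requires no divisibility. For $\gamma\le1/20$ let
$$\ell=\frac{0.9\sqrt{1-10\gamma}}{\phi(\Phi^{-1}(\bar v))},\qquad \kappa=\sqrt{z^2+2\ln(3k)},\qquad h=z+\kappa+\sqrt{\frac{2\kappa^2+4\ln k}{k}} .$$

**Definition 4 (Property B).** The triple $(N,k,\delta)$ has *Property B* if $\delta\le1/20$, $\gamma\le1/20$ and $h\le\ell$.

**Example 2 (Possession of Property B).** If $\delta=0.05$, $N\ge100k$ and $k\le10^5$, then $h<7.19$ and $\ell>7.21$. To check the bound on $h$, note that $\kappa$ increases with $k$ while the last term decreases, and split the range at $k=4,16,256,10^4$. Similarly, if $\delta=0.01$, $N\ge40k$ and $k\le10^{10}$, then $h<9.8$ and $\ell>10.1$.

**Theorem 5 (Two Replies Suffice).** Suppose that Property A or Property B holds. Then for every $\Lambda>0$ and every regular $r$,
$$\min_{q\in\mathcal Q_\Lambda}\rho(r,q)=\min\{\rho_{\rm eq}(r),\rho_{\rm one}(r)\}.$$

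**Example 3 (Two Replies Need Not Suffice).**

(a) Let $N=3$, $k=2$ and $\delta=0.05$. Then $J(z/\gamma)>0.04$, so we can choose $\theta$ with $z/\gamma<\theta<\theta^*$. The D-test has $\rho_{\rm eq}<\rho_{\rm one}$. But $\Phi$ is strictly concave near $\gamma\theta-z>0$, so any small nonzero perturbation of equal falsification within $\mathcal Q_\Lambda$ lowers the rejection rate.

(b) Let $N=10$, $k=3$ and $\theta=\theta^*$, and let $\delta\to0$. By (2), both $\rho_{\rm eq}(r_D)$ and $\rho_{\rm one}(r_D)$ tend to $0.3$, while $\Lambda\to\infty$. Let $w$ have seven entries $3$ and three entries $-7$. For fixed $C$, the vector $(\Lambda/N)\mathbf 1+Cw$ eventually lies in $\mathcal Q_\Lambda$. Its rejection rate tends to $\mathbf E\,\Phi(\Phi^{-1}(0.3)+Cw(S)/\sqrt3)$. For large $C$ this is close to $\Pr\{w(S)>0\}=35/120<0.3$.

The proof of Theorem 5 uses two classical facts. Let $\mathbb B$ be the Euclidean unit ball and let $\psi(A)=\Phi^{-1}(P(A))$.

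- *Ehrhard's inequality* (Ehrhard, 1983). For convex $A,A'$ and $0\le\lambda\le1$, we have $\psi(\lambda A+(1-\lambda)A')\ge\lambda\psi(A)+(1-\lambda)\psi(A')$.
- *Gaussian isoperimetry* (Sudakov & Tsirelson, 1974; Borell, 1975). For Borel $A$ and $t\ge0$, we have $\psi(A+t\mathbb B)\ge\psi(A)+t$.

**Lemma 6.** Let $r$ be regular. Put $f(\mu)=\Phi^{-1}(\beta(\mu))$ and $g(x)=f((x/k)\mathbf 1)$. Then:

(i) $f$ is convex, symmetric and nondecreasing in each coordinate, and $f(0)=-z$;

(ii) $|f(\mu)-f(\mu')|\le\|\mu-\mu'\|_2$;

(iii) $f(\mu)\ge g(\sum_i\mu_i)$, and $g$ is convex with all slopes in $[1/k,\,1/\sqrt k]$.

**Proof.** We have $f(\mu)=-\psi(A-\mu)$. Convexity follows from Ehrhard's inequality applied to translates of $A$, and the rest of (i) is immediate.

By the Neyman–Pearson lemma, a test with rejection probability $\Phi(f(\mu))$ at $\mu$ has power at most $\Phi(f(\mu)+\|\mu-\mu'\|_2)$ at $\mu'$. This gives (ii) and the upper bound on the slopes.

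Averaging over permutations of $\mu$ gives $f(\mu)\ge g(\sum_i\mu_i)$. Finally, $(A-\mu-t\mathbf 1)+t\mathbb B\subseteq A-\mu$ for $t\ge0$, so isoperimetry gives $f(\mu+t\mathbf 1)\ge f(\mu)+t$. ∎

The next lemma contains the transfer argument.

**Lemma 7 (Transfers).** Let $m\ge2$, let $t_1\ge\dots\ge t_m\ge-z$, and put $\Theta=\sum_j(t_j+z)$.

(i) If $t_1+t_2\le0$, then $\sum_j\Phi(t_j)\ge m\Phi(\Theta/m-z)$.

(ii) If $t_1+t_2>0$ and $0\le\xi\le\min\{2z,\sum_{j\ge2}(t_j+z)\}$, then
$$\sum_j\Phi(t_j)\ \ge\ \Phi(\Theta-z-\xi)+(m-1)\delta+\phi(z)\xi .$$
For $\xi=0$ the inequality is strict unless $t_2=-z$.

**Proof.** As a function of $s\ge0$, the sum $\Phi(u+s)+\Phi(u-s)$ is nondecreasing if $u\le0$ and strictly decreasing if $u>0$.

(i) Replace $t_1$ and $t_2$ by their average. This does not increase the sum. All arguments now lie in $(-\infty,0]$, where $\Phi$ is convex, and Jensen's inequality applies.

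(ii) Transfer continuously from $t_2$ to $t_1$. If $t_2$ reaches $-z$, then $t_1>z$, so that $t_1+t_j>0$ for all $j$. Continue with $t_3$, and so on. Each transfer strictly lowers the sum. Stop when $\sum_{j\ge2}(t_j+z)=\xi$. Then $t_1=\Theta-z-\xi$, and every other $t_j$ lies in $[-z,z]$, where $\Phi(t_j)\ge\delta+\phi(z)(t_j+z)$. ∎

**Proof of Theorem 5 under Property A.** Fix $q\in\mathcal Q_\Lambda$. Partition the items uniformly at random into blocks $S_1,\dots,S_m$ of size $k$, and put
$$x_j=q(S_j),\qquad t_j=f(q_{S_j}),\qquad \Psi=\sum_j\Phi(t_j).$$
Each block is a uniform sample, so $\mathbf E\,\Psi=m\rho(r,q)$.

Let $\theta_r=m(g(\Lambda/m)+z)$, so that $\rho_{\rm eq}(r)=\Phi(\theta_r/m-z)$. Lemma 6 and Jensen's inequality give
$$x_j/k\le t_j+z\le x_j,\qquad \Theta:=\sum_j(t_j+z)\ge\theta_r. \tag{3}$$
Let $\mathcal C$ be the event that the two largest $t_j$ have a positive sum. Outside $\mathcal C$, Lemma 7(i) gives $\Psi\ge m\rho_{\rm eq}(r)$.

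If $\theta_r\le\theta^*$, then on $\mathcal C$ we use Lemma 7(ii) with $\xi=0$. Since $J(\theta_r)\ge0$, it gives
$$\Psi\ge\Phi(\theta_r-z)+(m-1)\delta\ge m\rho_{\rm eq}(r),$$
and we are done.

Now assume $\theta_r>\theta^*$. By (3) and Property A, $\Lambda>\theta^*>2$. It suffices to prove that
$$\mathbf E\big[(\Psi-m\rho_{\rm one}(r))\,\mathbb I_{\mathcal C}\big]\ge0. \tag{4}$$
Let $a=\max_iq_i$, $\Delta=\Lambda-a$ and $d=\min\{\Delta,1\}$. We may assume $d>0$, since otherwise $q$ is a single falsification. Let $W=\min\{\Lambda-\max_jx_j,\,1\}$.

*Step 1: a bound for each partition in $\mathcal C$.* By (3), and since $1/k\le2z$, we may apply Lemma 7(ii) with $\xi=W/k$. Let $t=\Theta-z-\xi$. Property A gives
$$t\ge K:=\sqrt{z^2+2\ln(7k)}>1 .$$
Also $t\ge\max_jt_j\ge f(ae_1)\ge f(\Lambda e_1)-\Delta$. Using $\Phi(-K)\le\phi(K)$, we obtain
$$\beta(\Lambda e_1)-\Phi(t)\le\Phi(t+\Delta)-\Phi(t)\le\phi(K)\,d=\frac{\phi(z)\,d}{7k}.$$
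Since $m\rho_{\rm one}(r)=\beta(\Lambda e_1)+(m-1)\delta$, it follows that on $\mathcal C$,
$$\Psi-m\rho_{\rm one}(r)\ \ge\ \frac{\phi(z)}k\Big(W-\frac d7\Big). \tag{5}$$
The negative part of $W-d/7$ has expectation at most $(d/7)\Pr\{W<d/7\}$. We show that the positive part on $\mathcal C$ makes up for it.

*Step 2: pairs of blocks.* For $i<j$, let $\mathcal E_{ij}$ be the event $\Lambda-x_i-x_j<d/7$. On this event, (3) gives $t_i+t_j>\theta^*-2z-1/7\ge0$. Thus $\mathcal E_{ij}\subseteq\mathcal C$. Moreover,
$$(W-d/7)_+\,\mathbb I_{\mathcal C}\ \ge\ \sum_{i<j}\mathbb I_{\mathcal E_{ij}}\big(\min\{x_i,x_j,1\}-d/7\big). \tag{6}$$
Indeed, if a term on the right is positive, both of its blocks exceed $d/7$, so the event of every other pair fails. That one term is at most $W-d/7$.

*Step 3: splitting two blocks at random.* Condition on $U=S_i\cup S_j$, which determines whether $\mathcal E_{ij}$ holds, and suppose that it does. Let $d'=6d/7$. We claim that $\sum_{l\in U}\min\{q_l,d'\}\ge2d'$.

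- If two entries in $U$ are at least $d'$, this is clear.
- If exactly one is, the others sum to at least $\Delta-d/7\ge d'$.
- If none is, the sum is at least $\Lambda-1/7>2d'$.

We can therefore choose numbers $0\le p_l\le\min\{q_l,d'\}$, for $l\in U$, with sum $2d'$. Two given items of $U$ fall in $S_i$ and $S_j$ respectively with probability at least $1/4$. Hence
$$\mathbf E[p(S_i)\,p(S_j)\mid U]\ \ge\ \tfrac14\Big(4d'^2-\sum_lp_l^2\Big)\ \ge\ d'^2/2 .$$
As $p(S_i)p(S_j)\le2d'\min\{x_i,x_j,1\}$, we get
$$\mathbf E[\min\{x_i,x_j,1\}-d/7\mid U]\ \ge\ d'/4-d/7=d/14 .$$

Finally, if $W<d/7$, then $\mathcal E_{ij}$ holds for the $m-1\ge2$ pairs containing the heaviest block. So (6) yields
$$\mathbf E[(W-d/7)_+\mathbb I_{\mathcal C}]\ \ge\ \frac d{14}\sum_{i<j}\Pr\{\mathcal E_{ij}\}\ \ge\ \frac d7\Pr\{W<d/7\}.$$
With (5), this proves (4). ∎

The proof under Property B is in Appendix A.

## 6. The Verification Game: Strategies and Bounds

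### 6.1 The Saddle Point

Let $Q_\lambda$ be the mixed strategy that plays equal falsification with probability $1-\lambda$, and otherwise falsifies one uniformly random item. With $u=\Lambda/N$, the likelihood ratio of the observation with respect to $P$ is
$$L_\lambda(y)=(1-\lambda)\,e^{u\sum_iy_i-ku^2/2}+\lambda\Big(1-\gamma+\frac1N\sum_{i=1}^ke^{\Lambda y_i-\Lambda^2/2}\Big).$$
This function is convex, symmetric and strictly increasing in each coordinate. There is thus a unique $c_\lambda$ with $P\{L_\lambda>c_\lambda\}=\delta$, and $r_\lambda=\mathbb I(L_\lambda>c_\lambda)$ is regular. Note that $r_0=r_D$.

The quantile $c_\lambda$ is continuous in $\lambda$, and the level sets of $L_\lambda$ are null. By dominated convergence,
$$H(\lambda)=\rho_{\rm one}(r_\lambda)-\rho_{\rm eq}(r_\lambda)$$
is continuous, with $H(0)=J(\theta)$. We define $\lambda^*$ as follows:

- if $H(0)\ge0$, that is, if $\theta\le\theta^*$, then $\lambda^*=0$;
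- if $H(0)<0$ and $H(1)\le0$, then $\lambda^*=1$;
- otherwise, $\lambda^*$ is a root of $H$ in $(0,1)$.

**Theorem 8 (Optimal Strategies).** Suppose that Property A or Property B holds. For every $\Lambda>0$, the pair $(r_{\lambda^*},Q_{\lambda^*})$ is a saddle point, and
$$V=\min\{\rho_{\rm eq}(r_{\lambda^*}),\rho_{\rm one}(r_{\lambda^*})\}.$$
The optimal rejection function is unique up to null sets.

**Proof.** Denote the minimum by $v$. By Theorem 5, $r_{\lambda^*}$ has rejection rate at least $v$ against every $q\in\mathcal Q_\Lambda$. In each of the three cases defining $\lambda^*$, its rejection rate against $Q_{\lambda^*}$ is exactly $v$. By the Neyman–Pearson lemma, no valid function does better against $Q_{\lambda^*}$, and one that does as well equals $r_{\lambda^*}$ almost everywhere. ∎

**Remark 9.** All three cases occur. The tests $r_0$ and $r_1$ differ, since the acceptance set of $r_1$ is bounded above in each coordinate. At $\theta=\theta^*$, Neyman–Pearson uniqueness therefore gives
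$$\rho_{\rm eq}(r_1)<\rho_{\rm eq}(r_0)=\rho_{\rm one}(r_0)<\rho_{\rm one}(r_1).$$
By continuity in $\Lambda$, the adversary mixes both strategies when $\theta$ is slightly above $\theta^*$. Once $\Phi(\Lambda/N-z)\ge\bar v$, Lemma 6(iii) gives $H<0$ throughout, and so $\lambda^*=1$.

### 6.2 When Is the D-Test Optimal?

For the D-test no upper bound on $k$ is needed.

**Definition 10 (Property C).** The triple $(N,k,\delta)$ has *Property C* if either $k$ divides $N$, or else $\delta\le1/20$, $\gamma\le1/20$ and $2z+0.04\le\ell$.

**Example 4 (Possession of Property C).** Property C holds whenever $0.01\le\delta\le0.05$ and $N\ge20k$. Indeed, $\ell$ decreases in both $\delta$ and $\gamma$. At $\gamma=0.05$ and $\delta=0.05,\,0.035,\,0.02$ it exceeds $3.69,\,4.15,\,4.79$ respectively. These numbers exceed $2z+0.04$ at $\delta=0.035,\,0.02,\,0.01$ respectively.

**Theorem 11 (D-Test Optimality).** Suppose that Property C holds. Then
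$$\min_{q\in\mathcal Q_\Lambda}\rho(r_D,q)=\min\{\Phi(\gamma\theta-z),\ \bar v-\gamma\Phi(z-\theta)\}.$$
The D-test is optimal if and only if $\Lambda\le\theta^*\sqrt k$. For every $\Lambda$, its worst-case rejection rate is within $\gamma\Phi(z-\theta^*)$ of $V$.

**Proof.** The two terms of the minimum are $\rho_{\rm eq}(r_D)$ and $\rho_{\rm one}(r_D)$. We prove the formula together with the claim that, for $\theta>\theta^*$, only single falsifications attain the minimum.

Suppose that $N=mk$. For any partition into blocks of size $k$, put $t_j=q(S_j)/\sqrt k-z$, so that $\Theta=\theta$. Lemma 7 with $\xi=0$ gives $\sum_j\Phi(t_j)\ge m\min\{\rho_{\rm eq},\rho_{\rm one}\}$. Averaging over partitions proves the formula. If $\theta>\theta^*$, equality requires all the mass to lie in one block of every partition, so $q$ is a single falsification.

In the other case of Property C, both assertions follow from Lemmas 14 and 16 in Appendix A.

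If $\theta\le\theta^*$, the D-test attains the first bound in (1) and is optimal. If $\theta>\theta^*$, the second bound in (1) shows that it loses at most $\gamma\Phi(z-\theta^*)$.

It remains to show that the D-test is not optimal when $\theta>\theta^*$. We have $\rho_{\rm one}(r_1)>\rho_{\rm one}(r_D)$. By continuity and compactness, there are $\varepsilon>0$ and an open neighborhood of the single falsifications with two properties. Inside it, $\rho(r_1,q)\ge\rho_{\rm one}(r_D)+\varepsilon$. Outside it, $\rho(r_D,q)\ge\rho_{\rm one}(r_D)+\varepsilon$. For small $\eta>0$, the valid function $(1-\eta)r_D+\eta r_1$ then has a strictly larger worst-case rejection rate than $r_D$. ∎

### 6.3 Numerical Examples

The table gives the threshold $\theta^*$ and the bound of Theorem 11 on the loss of the D-test.

| $\delta$ | $N/k$ | $\theta^*$ | $\bar v$ | loss at most |
|---|---|---|---|---|
| 0.05 | 10 | 5.867 | 0.1450 | $1.3\cdot10^{-6}$ |
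| 0.05 | 20 | 6.978 | 0.0975 | $3\cdot10^{-9}$ |
| 0.01 | 4 | 6.701 | 0.2575 | $1.6\cdot10^{-6}$ |
| 0.01 | 5 | 7.565 | 0.2080 | $2\cdot10^{-8}$ |

In these cases the D-test ceases to be optimal above the threshold, but its loss is negligible. Unlike the optimal test, it can be used without knowing $\Lambda$.

## 7. Verification with an Arbitrary Sample Size

We now drop Properties A, B and C. Both counterexamples in Example 3 make the sampled total $q(S)$ fluctuate. For large $k$ the inspector can counter this by also testing the dispersion of the discrepancies. The two bounds in (1) are then nearly attained.

**Theorem 12 (Value for Large Samples).** For all $2\le k<N$, $0<\delta<1/2$ and $\Lambda>0$,
$$0\ \le\ \min\Big\{\Phi\Big(\frac{\Lambda\sqrt k}{N}-z\Big),\ \bar v\Big\}-V\ \le\ 325\sqrt{\frac{\ln(k/\delta)}k}.$$
When $\ln(k/\delta)\le k$, this accuracy is achieved by the valid rejection function
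$$r(y)=\max\Big\{\big(1-\tfrac1k\big)r_D(y),\ \ \mathbb I\Big(\sum_i(y_i-\bar y)^2>k-1+4\sqrt{k\ln(k/\delta)}\Big)\Big\}.$$

The proof is in Appendix B. The constant has not been optimized, and the theorem should be read as an asymptotic statement that is uniform in $N$ and $\Lambda$.

## 8. Concluding Remarks

We have treated data verification as adversarial single-class classification and studied best replies to a whole family of tests at once. Under Property A or B there are only two candidates, and solving the game reduces to finding one mixing weight.

Exact solutions remain open outside these conditions, notably for $k>N/2$. The argument of Example 3(b) shows why a complete answer may be difficult. If the conclusion of Theorem 5 holds for a pair $(N,k)$ at all small $\delta$, then every zero-sum vector without vanishing $k$-element sums has at least a fraction $k/N$ of positive ones. This is the Manickam–Miklós–Singhi inequality. It would also be useful to treat items with different measurement errors, and adversaries who can falsify each item by only a bounded amount.

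## Appendix A. Section 5 Proofs

Throughout this appendix $\delta\le1/20$ and $\gamma\le1/20$. Hence $z>1.64$ and $\bar v\le0.0975<\Phi(-1.29)$. We treat separately the vectors whose entries are all small and those with a large entry.

**Lemma 13.** Let $b\ge1.29$, $R=0.9/\phi(b)$ and $G(x)=(\Phi(Rx-b)-\Phi(-b))/0.9$. Then:

(i) $G(x)\ge p(x):=x+(x^2-x^4)/2$ for all $x$;

(ii) $G(x)\ge\min\{x,1\}$ for $x\ge0$;

(iii) $\min\{x_+,1\}\ge x/2+x^2-0.6x^4$ for all $x$.

**Proof.** (i) We have $G(0)=0$, $G'(x)=\exp(bRx-R^2x^2/2)$ and $bR>2$.

For $x\le0$ we have $G'(x)\le e^{2x}$, so $G(x)\ge(e^{2x}-1)/2$. On $[-1,0]$ this is at least $x+x^2/2\ge p(x)$, because $e^{2x}\ge(1+x)^2$. For $x<-1$ it exceeds $-1/2$, while $p(x)<-1$.

For $0\le x\le b/R$ we have $G'(x)\ge1+bRx/2\ge p'(x)$. So $G\ge p$ there, and also $G(b/R)\ge(1+b^2/4)b/R\ge1.2\,b/R$.

For $x\ge b/R$, the function $G$ is concave and increasing. The quantity $5R/6-b$ increases with $b$ and exceeds $3$ at $b=1.29$. Since $\Phi(3)-\Phi(-1.29)>0.9$, we get $G(5/6)\ge1$. By concavity, $G(x)\ge\min\{1.2x,1\}$ for $x\ge b/R$. On the other hand, $p(x)\le1.2x$ for $x\ge0$, because $x(1-x^2)<0.4$. Also $p\le p(1)=1$, because $p'(x)=(1-x)(1+2x+2x^2)$.

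(ii) This follows from (i) on $[0,1]$ and from the monotonicity of $G$.

(iii) For $x\le1$ the claim reduces to $|x|-0.6|x|^3\le1/2$, and the left side is at most $2/(3\sqrt{1.8})<1/2$. For $x>1$, the inequality $x^4\ge2x^2-1$ reduces it to $0.2x^2-0.5x+0.4\ge0$, which holds since the discriminant is negative. ∎

**Lemma 14 (Small Entries).** If $r$ is regular and $\max_iq_i\le\ell\sqrt k$, then $\rho(r,q)\ge\min\{\rho_{\rm eq}(r),\bar v\}$.

**Proof.** We have $\rho_{\rm eq}(r)=\Phi(g(\gamma\Lambda))$. If this exceeds $\bar v$, scale $q$ and $\Lambda$ down until it equals $\bar v$. This preserves the hypothesis and does not increase $\rho(r,q)$. We may thus assume that $v:=\rho_{\rm eq}(r)=\Phi(-b)\le\bar v$, and we must show $\rho(r,q)\ge v$.

Take $R$ and $G$ from Lemma 13, and let $s\in(0,1/\sqrt k]$ be a subgradient of $g$ at $\gamma\Lambda$. Define
$$w_i=\frac{s\,(q_i-\Lambda/N)}R,\qquad X=w(S),\qquad \tau=\frac kN\sum_iw_i^2 .$$
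Both $q_i$ and $\Lambda/N$ lie in $[0,\ell\sqrt k]$, so $w_i^2\le\ell^2/R^2\le1-10\gamma$. Lemma 6 gives two bounds:
$$\beta(q_S)-v\ge0.9\,G(X),\qquad \beta(q_S)-v\ge\delta-v\ge-\gamma. \tag{7}$$

We have $\mathbf EX=0$ and $\mathbf EX^2=\tau(N-k)/(N-1)\ge(1-\gamma)\tau$. By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of $X$ is at most its value under sampling with replacement. Hence
$$\mathbf EX^4\le(1-10\gamma)\tau+3\tau^2 .$$

If $\tau\le3\gamma$, then $\mathbf EX^4\le\mathbf EX^2$. Lemma 13(i) gives $\mathbf E\,G(X)\ge0$, and (7) finishes the proof.

If $\tau>3\gamma$, let $X'=X\sqrt{3\gamma/\tau}$. The same moment bounds give $\mathbf EX'^4\le\mathbf EX'^2$ and $\mathbf EX'^2\ge3\gamma(1-\gamma)$. By (7) and Lemma 13(ii),
$$\beta(q_S)-v\ \ge\ -\gamma+0.9\min\{X_+,1\}\ \ge\ -\gamma+0.9\min\{X'_+,1\}.$$
Lemma 13(iii) now gives $\rho(r,q)-v\ge-\gamma+1.08\,\gamma(1-\gamma)>0$. ∎

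**Lemma 15.** Let $r$ be regular, let $t,s\ge0$, and let $a\ge t\sqrt k+s\sqrt2$. Then
$$1-\beta(ae_1)\le\Phi(z-t)+(k-1)\Phi(-s).$$

**Proof.** Let $A'$ be the set of $y$ such that $y+ae_1\in A$ and $y_i-y_1\le s\sqrt2$ for all $i$. By a union bound, $1-\beta(ae_1)\le P(A')+(k-1)\Phi(-s)$.

Fix $y\in A'$ and put $c=t\sqrt k\le a$. Clearly $y$ and $y+ce_1$ lie in $A$. For $i\ne1$ we have $y_i\le y_i+c\le y_1+a$. So $y+(a-c)e_1+ce_i$ is a convex combination of $y+ae_1$ and its image under the exchange of coordinates $1$ and $i$. It lies in $A$, and hence so does $y+ce_i$.

By convexity and closure under decreases, $y+x\in A$ whenever $\sum_i(x_i)_+\le c$. This includes every $x\in t\mathbb B$. Thus $A'+t\mathbb B\subseteq A$, and isoperimetry gives $P(A')\le\Phi(z-t)$. ∎

**Lemma 16 (A Large Entry).** Let $a=\max_iq_i$. Suppose that $r$ is regular and $a\ge h\sqrt k$, or that $r=r_D$ and $a\ge(2z+0.04)\sqrt k$. Then $\rho(r,q)\ge\rho_{\rm one}(r)$, with strict inequality unless $a=\Lambda$.

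**Proof.** Let $\Delta=\Lambda-a$, which we may assume to be positive. We first find $\eta>0$ and constants $c'<(1-\gamma)c$ such that
$$\beta(\mu)\ge\delta+c\min\Big\{\eta\sum_i\mu_i,\,1\Big\}\quad(\mu\ge0),\qquad \beta(\Lambda e_1)-\beta(ae_1)\le c'\min\{\eta\Delta,1\}. \tag{8}$$
We use the fact that $\Phi(t+x)-\Phi(t)\le\phi(K)\min\{x,1\}$ for $t\ge K\ge1$ and $x\ge0$.

For the D-test, $f(\mu)=\sum_i\mu_i/\sqrt k-z$. We take $\eta=1/\sqrt k$, $c=\phi(z)$ and $c'=\phi(z+0.04)<0.95\,c$.

For general regular $r$, we take $\eta=1$ and $c=\phi(z)/k$. The first inequality in (8) follows from Lemma 6(iii). For the second, let $K=\sqrt{z^2+2\ln(3k/2)}$, and apply Lemma 15 with $t=z+\kappa$ and $s=\sqrt{\kappa^2+2\ln k}$. Since $\Phi(-x)e^{x^2/2}$ is decreasing,
$$1-\beta(ae_1)\le2\Phi(-\kappa)\le\Phi(-K).$$
So $f(ae_1)\ge K$, and Lemma 6(ii) gives the second inequality with $c'=\phi(K)=2c/3$.

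Now fix an item with entry $a$. It is sampled with probability $\gamma$, and then $\beta(q_S)\ge\beta(ae_1)$. Otherwise $q(S)$ lies in $[0,\Delta]$, with conditional mean $k\Delta/(N-1)\ge\gamma\Delta$. On that interval, $\min\{\eta x,1\}\ge(x/\Delta)\min\{\eta\Delta,1\}$. Therefore (8) gives
$$\rho(r,q)-\rho_{\rm one}(r)\ \ge\ \gamma\big((1-\gamma)c-c'\big)\min\{\eta\Delta,1\}\ >\ 0 .$$
∎

**Proof of Theorem 5 under Property B.** Since $h\le\ell$, every $q\in\mathcal Q_\Lambda$ is covered by Lemma 14 or Lemma 16. As $\bar v\ge\rho_{\rm one}(r)$, either lemma gives $\rho(r,q)\ge\min\{\rho_{\rm eq}(r),\rho_{\rm one}(r)\}$. ∎

## Appendix B. Section 7 Proofs

**Proof of Theorem 12.** The left inequality follows from (1). Put $L=\ln(k/\delta)>1$ and $M=\sqrt{kL}$. We may assume $L\le k$, since otherwise the right inequality is trivial. Then $L\le M$.

Given $S$, the statistic $T=\sum_i(y_i-\bar y)^2$ is chi-square with $n=k-1$ degrees of freedom and noncentrality
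$$\nu=\sum_{i\in S}\big(q_i-q(S)/k\big)^2 .$$
By Birgé (2001, Lemma 8.1), each of the events
$$T\ge n+\nu+2\sqrt{(n+2\nu)L}+2L,\qquad T\le n+\nu-2\sqrt{(n+2\nu)L}$$
has probability at most $e^{-L}=\delta/k$.

The first bound with $\nu=0$ shows that $r$ is valid. If $\nu\ge20M$, then
$$\nu-2\sqrt{(n+2\nu)L}\ \ge\ \nu-2M-2\sqrt{2\nu M}\ >\ 4M,$$
so $r$ raises an alarm with probability at least $1-1/k$. For any sample, it does so with probability at least $(1-1/k)\delta$.

Let $w_i=q_i-\Lambda/N$ and $\sigma^2=\frac1N\sum_iw_i^2$. Then $\mathbf E\,w(S)=0$ and $\mathbf E\,w(S)^2\le k\sigma^2$. We consider three cases.

*Case 1: $k\sigma^2\le2560M$.* Since $|\Phi''|\le1/4$, Taylor's theorem gives $\rho(r_D,q)\ge\Phi(\gamma\theta-z)-\sigma^2/8$. Hence
$$\rho(r,q)\ge\Phi(\gamma\theta-z)-320M/k-1/k .$$

*Case 2: some $q_i$ is at distance at least $\sqrt{40M}$ from a median of $q$.* At least $N/2$ indices $j$ then satisfy $(q_i-q_j)^2\ge40M$. Given $i\in S$, one of them is also sampled with probability at least $1-2^{1-k}\ge1-1/k$. In that event $\nu\ge(q_i-q_j)^2/2\ge20M$. Hence
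$$\rho(r,q)\ge\gamma(1-2/k)+(1-\gamma)(1-1/k)\delta\ge\bar v-2/k .$$

*Case 3: neither of the above.* Then $w_i^2\le160M$ for all $i$. The sum $\sum_{i\in S}w_i^2$ has mean $k\sigma^2$ and variance at most $2(1-\gamma)k\cdot160M\sigma^2$. By Chebyshev's inequality, it is below $k\sigma^2/2$ with probability at most
$$\frac{1280(1-\gamma)M}{k\sigma^2}\le\frac{1-\gamma}2 .$$
By Markov's inequality, $w(S)^2/k$ exceeds $k\sigma^2/4$ with probability at most $4/k$. Outside these two events,
$$\nu=\sum_{i\in S}w_i^2-\frac{w(S)^2}k\ \ge\ \frac{k\sigma^2}4\ \ge\ 20M .$$
Since $\delta<1/2$, we obtain $\rho(r,q)\ge1-(1-\gamma)/2-5/k\ge\bar v-5/k$.

As $1/k\le M/k=\sqrt{L/k}$, in every case
$$\rho(r,q)\ge\min\{\Phi(\gamma\theta-z),\bar v\}-325\sqrt{L/k}.$$
∎
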